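\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\env}{\operatorname{env}}
\newcommand{\prox}{\operatorname{prox}}

\title{\bfseries The Round Complexity of Convex Local Training:\\ Optimality of the Interior-Point Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local training spends computation at the clients in order to save communication rounds. We determine how much can be saved for heterogeneous convex clients in dimension $d$. Each client may make $K$ adaptive oracle calls per round, with $K$ anywhere from polynomial to exponential in $d$, and messages are unrestricted. For any fixed number $M\ge2$ of clients and every convex domain, including every norm ball, reaching relative error $\epsilon\in[e^{-\sqrt d},d^{-4}]$ takes
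\[
\Theta\Big(\sqrt{d/\log K}\;\log(1/\epsilon)\Big)
\]
rounds. The lower bound holds for all $M$ and all randomized protocols, even with smooth, strongly convex objectives and exact proximal steps. Thus the rate $\sqrt d\log(1/\epsilon)$ of interior-point methods can be improved by a factor $\sqrt{\log K}$ and no more. The upper bound is attained by a simple sampling method, whose cost grows with the number of clients by about $\sqrt M$. In Euclidean geometry, accelerated gradient descent is round-optimal for every $M$ up to condition number $d/\log K$. For fixed $M$, this is the threshold beyond which local steps reduce the number of rounds.
\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a shared model through a server~\cite{mcmahan}. In decentralized learning (DL), they talk only to their neighbors. In either case client $i$ holds a function $f_i:\R^d\to\R$, and the task is
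\begin{equation}\label{eq:obj}
F^\star=\min_{x\in\cX}\Big[F(x):=\frac1M\sum_{i=1}^Mf_i(x)\Big].
\end{equation}
Synchronization is expensive, so clients take many local steps between rounds. The central theoretical problem is to say how many rounds these steps can save.

Pan, Yang and Yang~\cite{nbclt} recently gave a local method that needs no problem constants, clips its updates in an arbitrary norm ball, and tolerates unbounded heterogeneity. With a number of local steps that grows with the horizon, it finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ rounds. This is also the rate of plain gradient descent. Other recent analyses adapt to unknown smoothness~\cite{adafed} or exploit similarity between clients~\cite{patel}. These are guarantees for particular methods, and they leave a basic question open, even for convex clients.
\begin{quote}
\emph{If clients can afford a very large number of local steps, how many rounds remain necessary?}
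\end{quote}

Existing lower bounds do not answer it. Arjevani and Shamir~\cite{as} show that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are needed at condition number $\kappa$, but only under a span-type restriction on the algorithm. Bounds for general randomized algorithms with proximal oracles~\cite{ws} require a dimension that is a large polynomial in $1/\epsilon$. Bounds for parallel optimization hold up to $\widetilde\Omega(d^{1/3})$ rounds~\cite{nem94}, and up to $\widetilde\Omega(\sqrt d)$ rounds by the work of Bubeck, Jiang, Lee, Li and Sidford~\cite{bjlls}. They assume that the queries within a round are \emph{nonadaptive}, which excludes local steps. Bounds on the number of communicated bits~\cite{tl,ak} concern a different resource.

On the algorithmic side, interior-point methods take $O(\sqrt\nu\log(1/\epsilon))$ iterations for a barrier with parameter $\nu$~\cite{renegar,nn}, and every convex body in $\R^d$ has a barrier with $\nu=O(d)$~\cite{nn,be}. They lend themselves to distributed implementation~\cite{ns,ghadiri}. To our knowledge, no lower bound has shown that their square root is necessary when local computation is allowed. The use of Muon-type norm balls in~\cite{nbclt} suggests a second question.
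\begin{quote}
\emph{Can the choice of geometry lower the number of rounds needed for an accurate solution?}
\end{quote}

\begin{table}[t]
\centering\small
\caption{Round complexity for convex clients. Here $w=\sqrt{d/\log K}$. The ranges of the parameters in our results are given in Section~\ref{sec:guarantees}.}
\medskip
\begin{tabular}{llll}
\toprule
Result & Rounds & Local steps & Algorithms covered\\
\midrule
Lower bound~\cite{as} & $\Omega(\sqrt\kappa\log(1/\epsilon))$ & adaptive & span-type\\
Lower bound~\cite{bjlls} & $\widetilde\Omega(\min\{\epsilon^{-2},\sqrt d\})$ & nonadaptive & all randomized\\
\textbf{Theorem~\ref{thm:lower}} & $\Omega(\min\{\sqrt\kappa,w\}\log(1/\epsilon))$ & adaptive, proximal & all randomized\\
\midrule
Accelerated gradient~\cite{nesterov} & $O(\sqrt\kappa\log(1/\epsilon))$ & one & \\
Center of gravity~\cite{ny} & $O(d\log(1/\epsilon))$ & one & \\
\textbf{Theorem~\ref{thm:upper}} & $O(\sqrt M\,w\log(Mw/\epsilon))$ & adaptive & \\
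\bottomrule
\end{tabular}
\end{table}

We answer both questions for convex clients when $M$ is fixed. Our contributions are as follows.
\begin{itemize}
\item We prove that each digit of accuracy costs $\Omega(\sqrt{d/\log K})$ rounds (Theorem~\ref{thm:lower}). This is the main step. The construction uses the alternation between clients from~\cite{as} and the idea of a \emph{wall function} from~\cite{bjlls}. The new element is a nested family of homogeneous walls. It withstands adaptive and proximal queries, works at all scales at once, and survives smoothing.

\item We give a matching algorithm, Anneal-or-Tilt (Theorem~\ref{thm:upper}). It combines simulated annealing~\cite{kv}, which is known to be an interior-point method~\cite{ah}, with Dantzig--Wolfe decomposition~\cite{dw}. A bound of order $\sqrt{Md}$ up to logarithms is to be expected from those works. What we add is the saving of $\sqrt{\log K}$, which makes the two bounds meet.

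\item We deduce that the complexity is $\Theta(\sqrt{d/\log K}\log(1/\epsilon))$ on every convex domain (Theorem~\ref{thm:main}). In Euclidean geometry, we locate the transition from the dimension-free rates to this rate (Corollary~\ref{cor:euclid}).
\end{itemize}

\section{Preliminaries: Local Training under a Query Budget}
Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural, and $C,C_0$ are absolute constants. For a convex function $f$ and $s>0$, let
\[
\env_sf(x):=\min_{x'}\Big\{f(x')+\frac{|x'-x|^2}{2s}\Big\},
\]
and let $\prox_{sf}(x)$ be the minimizer. We set $\env_0f:=f$.

\subsection{Protocols}
A \emph{$(T,K)$-protocol} runs for $T\ge1$ rounds. In each round, every client makes at most $K$ adaptive queries to its own oracle. A query $x$ returns $f_i(x)$ and a subgradient, whose choice is part of the instance. At the end of the round, all information is shared with everyone. After the last round the protocol outputs a point $\hat x\in\cX$. Randomness, computation and message length are unrestricted.

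For a class of instances and a target error, $T^\star$ is the least $T$ for which some $(T,K)$-protocol reaches that error with probability at least $2/3$ on every instance. Our lower bound also holds for the \emph{proximal oracle}, which in addition returns $\prox_{sf_i}(x)$ for all $s>0$. Our algorithm uses only function values. The quantity that governs both is
\[
w:=\sqrt{d/\log K}.
\]

\subsection{A Quadratic Example}
The classical hard instance is the chain $\sum_j(x_j-x_{j+1})^2$, with odd links given to one client and even links to the other. In our model it is easy. Each client recovers its Hessian with $d+1$ queries, and one round solves the problem. A hard instance must hide the later links of a client from that client itself.

Suppose the chain runs along random orthonormal directions. A query correlates with an undiscovered direction by at most $\theta\approx1/w$ times its length, even after $K$ attempts. The effect of $m$ undiscovered links can therefore be masked by adding a multiple $\theta m$ of the norm. At the solution, which has $m$ active coordinates of order one, this mask is too expensive. We replace the norm by a wall that equals it on typical points but has slope only $\theta$ along the hidden directions. The mask then costs about $\theta m\cdot\theta m$ at the solution. This is affordable when $m\lesssim w$.

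\section{The Anneal-or-Tilt Framework}
Let $\cX$ be a known convex body. Suppose the oscillation $\max_\cX f_i-\min_\cX f_i$ of each client is at most $V$.

\subsection{Local Update Design}
The state consists of an inverse temperature $\beta>0$ and control variates $y=(y_1,\dots,y_M)$ with $\sum_iy_i=0$. Client $i$ spends its local steps drawing samples from the log-concave density
\begin{equation}\label{eq:gibbs}
\pi_i(x)\propto\exp\big(\ip{y_i}{x}-\beta f_i(x)\big),\qquad x\in\cX.
\end{equation}

\subsection{Server Update}
The server checks whether one convex combination of the samples gives the same point for all clients. If so, it lowers the temperature. If not, a separating hyperplane tells it how to change the control variates. Both cases are linear programs.

\begin{algorithm}[h]
\caption{Anneal-or-Tilt}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} domain $\cX$, budget $K$, oscillation bound $V$, relative error $\epsilon$.
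\STATE \textbf{Initialize:} $N=\lfloor\sqrt K\rfloor$, $\delta=\sqrt{(\log N)/(Md)}$, $p=N^{-1/12}$, $\beta=(\log N)/(MV)$, $y=0$.
\LOOP
\STATE Each client $i$ sends independent samples $X_i^1,\dots,X_i^N$ from \eqref{eq:gibbs}.
\STATE The server forms $X^j=(X_1^j,\dots,X_M^j)\in\cX^M$ for $j=1,\dots,N$.
\IF{the convex hull of $X^1,\dots,X^N$ contains a point $(x,\dots,x)$}
\STATE If $\beta\ge3d/(\epsilon V)$, \textbf{return} $x$.
\STATE \textbf{Anneal:} $(y,\beta)\leftarrow(1+\delta)(y,\beta)$.
\ELSE
\STATE Find $a=(a_1,\dots,a_M)$ with $\sum_ia_i=0$ and $\ip{a}{X^j}<0$ for all $j$.
\STATE Rescale $a$ so that the $\lceil pN\rceil$-th largest of the numbers $\ip a{X^j}$ equals $\log p$.
\STATE \textbf{Tilt:} $y\leftarrow y+a$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The method uses no smoothness, curvature or heterogeneity constant. For a fixed absolute error, overestimating $V$ changes the number of rounds only through a logarithm.

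\section{Round-Complexity Guarantees}\label{sec:guarantees}
\begin{assumption}[Convex clients]\label{as:convex}
There are $M\ge2$ clients, and each $f_i:\R^d\to\R$ is convex.
\end{assumption}
\begin{assumption}[Local budget]\label{as:budget}
The target satisfies $\epsilon\in(0,1/2]$, and $(Md\log(2/\epsilon))^{C_0}\le K\le e^{d/6400}$, where $C_0$ is a sufficiently large absolute constant. In particular, $w\ge80$.
\end{assumption}

\subsection{Lower Bound}
\begin{theorem}[Lower bound for all protocols]\label{thm:lower}
Let $M\ge2$, $K\ge Md$, $1\le T\le d/8$ and $4\le m\le w/20$. Let $G,L,R>0$, and let $\cX$ contain the Euclidean ball of radius $R$ around $0$. Fix any $(T,K)$-protocol with the proximal oracle.
\begin{enumerate}
\item[(a)] There are convex $G$-Lipschitz clients for which, with probability at least $2/5$,
\[
F(\hat x)-F^\star\ge\frac{GR}{24m}\,e^{-12T/m}.
\]
\item[(b)] Let $\mu=L/(150m)^2$. There are $L$-smooth, $\mu$-strongly convex clients with $|\nabla f_i(0)|\le LR$ for which, with probability at least $2/5$,
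\[
F(\hat x)-F^\star\ge\frac{LR^2}{1200m^2}\,e^{-12T/m}\ge\mu R^2e^{-12T/m}
\quad\text{and}\quad
|\nabla F(\hat x)|\ge\mu R\,e^{-6T/m}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Choosing $m\approx T$ gives the rates $GR/T$ and $LR^2/T^2$ for all $T\lesssim w$. Choosing $m=w/20$ shows that no protocol converges faster than $e^{-240T/w}$, up to a polynomial prefactor. The last inequality gives the same limit for the gradient norm, which is the criterion used in~\cite{nbclt}.

The theorem covers every interior-point or Newton-type method that assembles its steps from quantities computed by the clients with at most $K$ oracle calls each. The barrier, the step rule and the use of past iterations are arbitrary.

\subsection{Convergence of Anneal-or-Tilt}
\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumptions~\ref{as:convex} and~\ref{as:budget} hold, and each $f_i$ has oscillation at most $V$ on the convex body $\cX$. Algorithm~\ref{alg} can be implemented with at most $K$ function evaluations per client and round. With probability at least $2/3$, it returns a point with $F(\hat x)-F^\star\le\epsilon V$ within
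\[
C\sqrt M\;w\,\log(Mw/\epsilon)
\]
rounds.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. A short-step interior-point method stays within a constant relative entropy of the central path. With $N$ samples, the server can correct a relative entropy of order $\log N$ in a constant number of rounds. The steps can therefore be longer by a factor $\sqrt{\log N}$.

\subsection{Tightness in Every Geometry}
\begin{theorem}[Round complexity of convex local training]\label{thm:main}
Suppose Assumption~\ref{as:budget} holds, $M\ge2$, and $e^{-\sqrt d}\le\epsilon\le d^{-4}$. Let $\cX\subset\R^d$ be any convex body. For convex clients with oscillation at most $V$ on $\cX$ and target error $\epsilon V$,
\[
\frac1{960}\sqrt{\frac d{\log K}}\,\log\frac1\epsilon
\;\le\;T^\star\;\le\;
C\sqrt{\frac{Md}{\log K}}\,\log\frac M\epsilon.
\]
The lower bound holds already for smooth, strongly convex clients.
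\end{theorem}

For fixed $M$, the bounds agree up to a constant, with no remaining logarithmic factor. The constant is the same for Euclidean balls, cubes, spectral-norm balls and their block-wise combinations. Once $K$ is a sufficiently large polynomial, halving the number of rounds requires raising $K$ to a constant power greater than one.

\begin{corollary}[Euclidean rates]\label{cor:euclid}
Suppose Assumptions~\ref{as:convex} and~\ref{as:budget} hold, $e^{-\sqrt d}\le\epsilon\le10^{-6}$, and $\cX$ is the Euclidean ball of radius $R$ around $0$. For the smooth classes, assume $|\nabla f_i(0)|\le LR$. For the strongly convex class, assume $\kappa=L/\mu\ge10^6$ and $\epsilon\le1/\kappa$. Then $T^\star$ is as follows.
\begin{center}\small
\begin{tabular}{llll}
\toprule
Clients & Error & Every $M\ge2$ & Fixed $M\ge2$\\
\midrule
$G$-Lipschitz & $\epsilon GR$ & $\Theta(1/\epsilon)$ if $\epsilon\ge w^{-1}$ & $\Theta(w\log\frac1\epsilon)$ if $\epsilon\le w^{-2}$\\[2pt]
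$L$-smooth & $\epsilon LR^2$ & $\Theta(1/\sqrt\epsilon)$ if $\epsilon\ge w^{-2}$ & $\Theta(w\log\frac1\epsilon)$ if $\epsilon\le w^{-3}$\\[2pt]
$L$-smooth, $\mu$-strongly convex & $\epsilon\mu R^2$ & $\Theta(\sqrt\kappa\log\frac1\epsilon)$ if $\kappa\le w^2$ & $\Theta(w\log\frac1\epsilon)$ if $\kappa\ge w^2$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Both statements are proved in Appendix~\ref{app:consequences}.

\subsection{Decentralized Networks}
Theorem~\ref{thm:lower} allows all-to-all communication, so it holds on every static or time-varying network. Conversely, the nodes can flood their samples and each run the same deterministic server rule. This multiplies the bound of Theorem~\ref{thm:upper} by the diameter of a static graph. Under the finite-time consensus condition used in~\cite{nbclt}, it multiplies the bound by the consensus horizon.

\section*{AI Use Statement}
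This paper, including its proofs, was produced by an AI system. It has not been refereed.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Lower-bound analysis}\label{app:lower}

\subsection{Notation and construction}
Set
\[
n=2T+2,\qquad\theta=4/w,\qquad\rho=1-1/m.
\]
Then $n\le4T\le d/2$, $\theta m\le1/5$ and $\rho\ge3/4$. For every $t\ge0$,
\begin{equation}\label{eq:tails}
\sum_{j>t}\rho^j\le m\rho^t,\qquad\sum_{j>t}\rho^{2j}\le m\rho^{2t}.
\end{equation}
We use $\lambda=0$ for part (a) and $\lambda=1/(100m)$ for part (b).

\paragraph{Hidden directions.}
Let $v_1,\dots,v_n$ be orthonormal. Let $P_t$ be the orthogonal projection onto $H_t=\operatorname{span}(v_1,\dots,v_t)$, and let $Q_t=I-P_t$. With $\sigma_1=1$ and $\sigma_2=-1$, define
\[
z=\sum_{j=1}^n\rho^jv_j,\qquad
y=\sum_{j=1}^n(-1)^j\rho^jv_j,\qquad
a_i=z-\sigma_i\lambda y,\qquad
c=\sum_{j=1}^\infty(-1)^j\rho^{2j}.
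\]
Thus $|z|^2=|y|^2\le m$ and $|\ip{a_i}{v_j}|\le2\rho^j$.

\paragraph{Walls.}
For $1\le t\le n$, let
\begin{equation}\label{eq:wall}
W_t(x)=\max\big\{\ip ux:\ u\perp H_t,\ |u|\le1,\ |\ip u{v_j}|\le\theta\text{ for }t<j\le n\big\},
\qquad
\tau_t=2\theta\sum_{j=t+1}^n\rho^j.
\end{equation}
Each $W_t$ is a seminorm, and $W_t(x)\le|Q_tx|$.

\paragraph{Client functions.}
For $i\in\{1,2\}$ and $1\le t\le n$ with $t\equiv i\pmod2$, define
\begin{equation}\label{eq:piece}
q_t(x)=\sigma_i\big(\ip{P_ty}{x}-c\big)+\lambda|y|^2
+\frac\lambda2\big(|x-P_ta_i|^2+|Q_ta_i|^2\big)
+\frac{\rho^{2t}}8+\tau_tW_t(x).
\end{equation}
The two hard functions are
\[
h_i=\max_{t\equiv i}q_t,\qquad\phi_i=\env_\lambda h_i,\qquad i\in\{1,2\},
\]
and we write $\Phi=(\phi_1+\phi_2)/2$. The oracle returns the subgradient of least norm.

\paragraph{Truncations.}
Fix $r\le n$ with $r\equiv i\pmod 2$. For $t\le r$, let $W_t^{[r]}$ be defined as in \eqref{eq:wall}, keeping only the constraints with $j\le r$. Let $q_t^{[r]}$ be $q_t$ with $W_t$ replaced by $W_t^{[r]}$, and set
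\[
h_i^{[r]}=\max_{t\le r,\ t\equiv i}q_t^{[r]},\qquad\phi_i^{[r]}=\env_\lambda h_i^{[r]}.
\]
The numbers $|y|$ and $|Q_ta_i|$ do not depend on the choice of directions. Hence $\phi_i^{[r]}$ is determined by $v_1,\dots,v_r$.

Call a point $x$ \emph{$r$-generic} if $|\ip{v_j}x|\le\theta|Q_rx|$ for all $r<j\le n$.

\subsection{Auxiliary lemmas}
\begin{lemma}[Generic queries reveal only the truncation]\label{lem:hide}
Let $r\equiv i\pmod2$, and let $x_0$ be $r$-generic. Then the proximal oracles of $\phi_i$ and $\phi_i^{[r]}$ give the same answer at $x_0$.
\end{lemma}
\begin{proof}
Let $E=H_r+\R x_0$, and let $\Pi$ be the orthogonal projection onto $E$. Every point of $E$ is $r$-generic, because its image under $Q_r$ is a multiple of $Q_rx_0$.

\emph{Step 1: the early walls agree on $E$.}
Fix $t\le r$, and let $u$ be feasible in the definition of $W_t^{[r]}$. Since $H_r\subset E$, the vector $\Pi u$ has the same inner products with $v_1,\dots,v_r$ as $u$. It also has norm at most one and is $r$-generic. It is therefore feasible in \eqref{eq:wall}. From $\ip u{\Pi x}=\ip{\Pi u}x$ we obtain, for all $x\in\R^d$,
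\begin{equation}\label{eq:sandwich}
W_t^{[r]}(\Pi x)\le W_t(x)\le W_t^{[r]}(x).
\end{equation}
In particular, $W_t=W_t^{[r]}$ on $E$, and $W_r(x)=|Q_rx|$ for $x\in E$.

\emph{Step 2: the later pieces are dominated on $E$.}
Let $x\in E$ and $t>r$ with $t\equiv i$. Since $|x-P_ta_i|^2+|Q_ta_i|^2=|x|^2-2\ip{P_ta_i}x+|a_i|^2$,
\[
q_t(x)-q_r(x)=\ip{(P_t-P_r)(\sigma_iy-\lambda a_i)}{x}
+\frac{\rho^{2t}-\rho^{2r}}8+\tau_tW_t(x)-\tau_r|Q_rx|.
\]
The coefficient of $v_j$ in $\sigma_iy-\lambda a_i$ is at most $2\rho^j$ in absolute value. By genericity, the first term is at most $(\tau_r-\tau_t)|Q_rx|$. The second term is negative, and $W_t(x)\le|Q_rx|$. Hence $q_t(x)\le q_r(x)$. Together with Step 1, this gives $h_i=h_i^{[r]}$ on $E$.

\emph{Step 3: the proximal points lie in $E$.}
For $t\le r$, the vectors $P_ty$ and $P_ta_i$ belong to $E$. By \eqref{eq:sandwich}, $q_t^{[r]}(\Pi x)\le q_t(x)\le q_t^{[r]}(x)$ for every $x$. Consequently
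\[
h_i(x)\ge h_i^{[r]}(\Pi x)=h_i(\Pi x)
\qquad\text{and}\qquad
h_i^{[r]}(x)\ge h_i^{[r]}(\Pi x).
\]
Since $x_0\in E$, the minimizations that define $\env_sh_i(x_0)$ and $\env_sh_i^{[r]}(x_0)$ can both be restricted to $E$. There the two functions coincide. So they have the same envelope values and proximal points at $x_0$ for all $s>0$.

These data determine the oracle's answer. Indeed, $\env_s\phi_i=\env_{s+\lambda}h_i$ and
\[
\prox_{s\phi_i}(x_0)=x_0+\frac s{s+\lambda}\big(\prox_{(s+\lambda)h_i}(x_0)-x_0\big).
\]
As $s\downarrow0$, the envelope $\env_s\phi_i(x_0)$ tends to $\phi_i(x_0)$, and $(x_0-\prox_{s\phi_i}(x_0))/s$ tends to the subgradient of least norm. The same formulas hold for the truncation.
\end{proof}

\begin{lemma}[Accuracy requires the last direction]\label{lem:gap}
If $\ip{v_n}x\le0$, then $\Phi(x)-\Phi(z)\ge e^{-12T/m}/8$.
\end{lemma}
\begin{proof}
\emph{Step 1: upper bound at $z$.}
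For $t\equiv i$, summing the alternating tail gives
\[
\sigma_i\big(\ip{P_ty}z-c\big)=-\frac{\rho^{2t+2}}{1+\rho^2}\le-\frac9{25}\rho^{2t}.
\]
By \eqref{eq:tails}, $\tau_t\le2\theta m\rho^t$ and $W_t(a_i)\le\theta\sum_{j>t}2\rho^j\le2\theta m\rho^t$. Substituting $a_i=z-\sigma_i\lambda y$ into \eqref{eq:piece},
\begin{align*}
q_t(a_i)&=\sigma_i\big(\ip{P_ty}z-c\big)+\lambda|Q_ty|^2+\lambda|Q_ta_i|^2+\frac{\rho^{2t}}8+\tau_tW_t(a_i)\\
&\le\Big(-\frac9{25}+5\lambda m+\frac18+4\theta^2m^2\Big)\rho^{2t}
\le\Big(-\frac9{25}+\frac1{20}+\frac18+\frac4{25}\Big)\rho^{2t}<0.
\end{align*}
Thus $h_i(a_i)\le0$. Using $a_i$ as a candidate in the envelope gives $\phi_i(z)\le\lambda|y|^2/2$. This also holds for $\lambda=0$, where $a_i=z$.

\emph{Step 2: lower bound at $x$.}
Drop the quadratic term and the wall from \eqref{eq:piece}. What remains is an affine minorant of $h_i$ with slope of norm at most $|y|$. Taking its envelope lowers it by at most $\lambda|y|^2/2$. Hence, for $t\equiv i$,
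\[
\phi_i(x)\ge\sigma_i\big(\ip{P_ty}x-c\big)+\frac{\lambda|y|^2}2+\frac{\rho^{2t}}8.
\]
Take $t=n-1$ for $i=1$ and $t=n$ for $i=2$, and average. Since $n$ is even,
\[
\Phi(x)\ge-\frac{\rho^n}2\ip{v_n}x+\frac{\lambda|y|^2}2+\frac{\rho^{2n}}8\ge\Phi(z)+\frac{\rho^{2n}}8.
\]
Finally, $\rho\ge e^{-3/(2m)}$ and $2n\le8T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Step 1: assign the functions.}
Split the clients into groups of sizes $M_1=\lceil M/2\rceil$ and $M_2=\lfloor M/2\rfloor$. Each client in group $i$ receives $\frac M{2M_i}\phi_i$. The multipliers lie in $[3/4,3/2]$, and $F=\Phi$. Lemma~\ref{lem:hide} is unaffected by a positive multiplier, since the oracle returns the proximal points for all $s$.

Each $h_i$ is the sum of $\frac\lambda2|x|^2$ and a convex function whose Lipschitz constant is at most
\[
|y|+\lambda|a_i|+2\theta m\le2\sqrt m.
\]
For $\lambda=0$, the clients are therefore $3\sqrt m$-Lipschitz. For $\lambda=1/(100m)$, the envelope $\phi_i$ is $1/\lambda$-smooth and $\lambda/(1+\lambda^2)$-strongly convex, and $|\nabla\phi_i(0)|\le2\sqrt m$. The clients are then $150m$-smooth and $1/(150m)$-strongly convex, with gradients of norm at most $3\sqrt m$ at $0$.

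By rescaling arguments and values, it suffices to treat
\begin{equation}\label{eq:norm}
R=\sqrt m,\qquad G=3\sqrt m,\qquad L=150m,\qquad\mu=1/(150m).
\end{equation}
Then $z\in\cX$, so $F^\star\le\Phi(z)$.

\paragraph{Step 2: an ideal execution.}
Draw $(v_1,\dots,v_n)$ uniformly among orthonormal systems, independently of the protocol's randomness. In the \emph{ideal execution}, group $i$ is answered in round $s$ as if $\phi_i$ were $\phi_i^{[r]}$, where $r=2s-2+i$. Everything shared before round $s$ is determined by the protocol's randomness and $v_1,\dots,v_{2s-2}$. So all queries of group $i$ in round $s$, however adaptive, are determined by that randomness and $v_1,\dots,v_r$.

Given these variables, each $v_j$ with $j>r$ is uniform on the unit sphere of $H_r^\perp$. This subspace has dimension at least $d/2$. By the spherical cap bound~\cite[Lemma 2.2]{ball}, each such query $x$ satisfies
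\[
\Pr\big(|\ip{v_j}x|>\theta|Q_rx|\big)\le2e^{-d\theta^2/4}=2K^{-4}.
\]
There are at most $MKT$ queries and $n$ indices. Thus all queries are generic at their respective levels, except with probability at most
\[
2MKTn\,K^{-4}\le\frac{Md^2}{8K^3}\le\frac1{8K}\le\frac1{10}.
\]
When they are, Lemma~\ref{lem:hide} and induction over the queries show that the real and ideal executions coincide.

\paragraph{Step 3: the output.}
The ideal output is determined by the protocol's randomness and $v_1,\dots,v_{2T}$. The conditional law of $v_n$ is symmetric, so $\ip{v_n}{\hat x}\le0$ with probability at least $1/2$. By Lemma~\ref{lem:gap}, the real output satisfies
\[
F(\hat x)-F^\star\ge e^{-12T/m}/8
\]
with probability at least $2/5$. By averaging, the same holds for some fixed choice of directions. Under \eqref{eq:norm},
\[
\frac18=\frac{GR}{24m}=\frac{LR^2}{1200m^2}\ge\mu R^2.
\]
This proves the bounds on function values. In case (b), strong convexity gives $|\nabla F(\hat x)|^2\ge2\mu(F(\hat x)-F^\star)$, which proves the last claim.\qed

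\section{Upper-bound analysis}\label{app:upper}

\subsection{Notation and preliminaries}
Let $D=Md$. Assumption~\ref{as:budget} gives $\log N\le D/4$, so $\delta\le1/2$. It also makes $N$ larger than any prescribed fixed power of $D\log(2/\epsilon)$.

Translating $\cX$ and adding constants to the $f_i$ do not change the sampling distributions. For the analysis we may thus assume that $\cX$ has centroid $0$ and that $0\le f_i\le V$ on $\cX$. For a state $u=(y,\beta)$ and $X\in\cX^M$, define
\[
U_u(X)=\sum_{i=1}^M\big(\beta f_i(X_i)-\ip{y_i}{X_i}\big),
\qquad
\Lambda(u)=\log\frac1{\operatorname{vol}(\cX^M)}\int_{\cX^M}e^{-U_u(X)}\,dX.
\]
With exact sampling, $X^1,\dots,X^N$ are independent with law $\pi_u\propto e^{-U_u}$. Define
\[
\psi(\beta)=\inf_{\sum_iy_i=0}\Lambda(y,\beta),
\qquad
g(u)=\Lambda(u)-\psi(\beta)\ge0.
\]
The function $\Lambda$ is convex, and hence so is $\psi$. Jensen's inequality gives
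\begin{equation}\label{eq:psi}
-M\beta V\le\psi(\beta)\le\Lambda(0,\beta)\le0.
\end{equation}
For any $a\in\R^D$,
\begin{equation}\label{eq:tilt}
\Lambda(y+a,\beta)-\Lambda(y,\beta)=\log\E_{\pi_u}e^{\ip aX}.
\end{equation}

We use three published facts.
\begin{enumerate}
\item[(F1)] \emph{Pr\'ekopa's theorem.} Marginals of log-concave functions are log-concave. In particular, a nonzero linear functional of a vector with a log-concave density has a log-concave survival function.
\item[(F2)] \emph{Uniform convergence}~\cite[Section 8.3]{vershynin}. Take $N$ independent samples in $\R^D$. With probability at least $1-1/N$, the empirical and true probabilities of all halfspaces differ by at most $C\sqrt{(D+\log N)/N}$.
\item[(F3)] \emph{Log-concave sampling}~\cite{lv}. Let $f$ be convex with oscillation at most $H$ on a known convex body in $\R^d$. One can sample from the density proportional to $e^{-f}$, within total variation distance $\zeta$, using $(d\log(2+H)\log(2/\zeta))^{C}$ evaluations of $f$.
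\end{enumerate}

\subsection{Auxiliary lemmas}
The first lemma rests on a concavity property that also underlies the bounds in~\cite{fmw}.

\begin{lemma}[Annealing]\label{lem:anneal}
For $0<\delta\le1/2$, we have $g((1+\delta)u)\le2g(u)+2D\delta^2$.
\end{lemma}
\begin{proof}
For $t>0$, a change of variables gives
\[
t^D\int_{\cX^M}e^{-tU_u(X)}\,dX=\int_{t\cX^M}e^{-tU_u(Z/t)}\,dZ.
\]
The perspective $(Z,t)\mapsto tU_u(Z/t)$ is jointly convex on a convex cone. By (F1), the function $t\mapsto\Lambda(tu)+D\log t$ is concave. Therefore
\[
\Lambda((1+\delta)u)+\Lambda((1-\delta)u)\le2\Lambda(u)-D\log(1-\delta^2)\le2\Lambda(u)+2D\delta^2.
\]
Subtract $\psi((1+\delta)\beta)+\psi((1-\delta)\beta)\ge2\psi(\beta)$, and use $g((1-\delta)u)\ge0$.
\end{proof}

\begin{lemma}[One round]\label{lem:round}
Fix a state $u$ and suppose that sampling is exact. With probability at least $1-3/N$, both of the following hold.
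\begin{enumerate}
\item[(i)] If the server tilts, then $g$ decreases by at least $(\log N)/24$.
\item[(ii)] If the convex hull of the samples contains $(x,\dots,x)$, then $g(u)\le3\log N$ and $F(x)-F^\star\le3d/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the tilt.}
The vector $a$ exists because the convex hull is compact and misses the subspace $\{(x,\dots,x)\}$, so the two can be strictly separated. By (F2), except with probability $1/N$, all halfspace probabilities are estimated within $N^{-1/3}=p^4$. We work on this event, which is uniform in $a$.

Let $\ell=\log(1/p)$, and let $S(s)=\Pr(\ip aX>s)$ for a fresh $X\sim\pi_u$. The variable $\ip aX$ has no atoms. The choice and scaling of $a$ give
\[
S(0)\le p^4,\qquad p^2\le p-p^4\le S(-\ell)\le p+p^4\le2p.
\]
Since $S$ is log-concave, for $s\ge0$ we have
\[
S(s)\le S(0)\Big(\frac{S(0)}{S(-\ell)}\Big)^{s/\ell}\le p^4e^{-2s}.
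\]
Splitting the following integral at $-\ell$ and $0$ yields
\[
\E e^{\ip aX}=\int_\R e^sS(s)\,ds\le p+2p+p^4\le\sqrt p,
\]
where we used $p\le1/16$. By \eqref{eq:tilt}, $\Lambda$ drops by at least $\ell/2=(\log N)/24$. The value of $\beta$ is unchanged, so (i) follows.

\emph{Step 2: agreement certifies a small gap.}
Suppose $g(u)>3\log N$. Before sampling, fix $a^\star$ with $\sum_ia_i^\star=0$ and $\Lambda(y+a^\star,\beta)\le\psi(\beta)+1$. By \eqref{eq:tilt} and Markov's inequality,
\[
\Pr\big(\ip{a^\star}X\ge0\big)\le e^{1-g(u)}\le N^{-2}.
\]
Except with probability $1/N$, all samples satisfy $\ip{a^\star}{X^j}<0$. Their convex hull then contains no point $(x,\dots,x)$, because $a^\star$ is orthogonal to every such point.

\emph{Step 3: the objective value.}
Let $X_\circ$ minimize $U_u$ on $\cX^M$, and put $\bar U=U_u-U_u(X_\circ)$. Convexity gives $\bar U((X+X_\circ)/2)\le\bar U(X)/2$. Hence $\int e^{-\bar U/2}\le2^D\int e^{-\bar U}$, and so
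\[
\Pr\big(\bar U(X)\ge s\big)\le2^De^{-s/2}.
\]
Take $s=2D+4\log N\le3D$. Except with probability $1/N$, all samples satisfy $\bar U\le3D$. By convexity, so does every point in their convex hull.

Since $\sum_iy_i=0$, we have $U_u(x,\dots,x)=\beta MF(x)$ for every $x\in\cX$. In particular, $U_u(X_\circ)\le\beta MF^\star$. Thus $\beta M(F(x)-F^\star)\le3Md$, which completes (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{Step 1: count the rounds.}
Assume for now that sampling is exact and that the conclusions of Lemma~\ref{lem:round} hold in every round. Initially $g\le M\beta V=\log N$ by \eqref{eq:psi}. Tilting decreases $g$. Annealing occurs only when $g\le3\log N$. By Lemma~\ref{lem:anneal}, it leads to
\[
g\le6\log N+2D\delta^2=8\log N.
\]
So $g\le8\log N$ throughout. Since $g\ge0$, there are at most $192$ consecutive tilts.

Each annealing step multiplies $\beta$ by $1+\delta$. The threshold $3d/(\epsilon V)$ is therefore reached after at most
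\[
1+\frac2\delta\log\frac{3D}{\epsilon\log N}
\]
such steps. At the next agreement, the algorithm returns a point with error at most $\epsilon V$. As $\log N\ge(\log K)/3$, we have $D/\log N=\delta^{-2}\le3Mw^2$. The number of rounds is thus at most $T_0:=C\sqrt M\,w\log(Mw/\epsilon)$.

\paragraph{Step 2: bound the local cost.}
Along such an execution, $\beta V\le6d/\epsilon$. Also $\Lambda(u)\le8\log N\le2D$ by \eqref{eq:psi}. Let $Z$ be uniform on $\cX$, and put
\[
A_i=\log\E e^{\ip{y_i}Z},\qquad b_i=\max_{x\in\cX}\ip{y_i}x.
\]
Then $A_i\ge0$ by Jensen's inequality, and $\sum_iA_i\le\Lambda(u)+M\beta V\le8D/\epsilon$.

Let $x_i$ attain $b_i$. Restrict the expectation to $(x_i+\cX)/2$ and apply Jensen's inequality there. This gives $A_i\ge b_i/2-d\log2$. A convex body with centroid $0$ satisfies $-\cX\subset d\cX$, so $\ip{y_i}{\cdot}$ has oscillation at most $(d+1)b_i$. Hence $\beta f_i-\ip{y_i}\cdot$ has oscillation polynomial in $D/\epsilon$.

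By (F3), one sample with total variation error $N^{-3}$ costs $(D\log(2/\epsilon))^C$ evaluations. This is at most $\sqrt K$ when $C_0$ is large. All $N$ samples therefore fit in the budget. If a client would exceed its budget, or if $T_0$ rounds pass without a return, the protocol stops with an arbitrary output.

\paragraph{Step 3: bound the failure probability.}
Couple the approximate samples with exact ones. Over $T_0$ rounds, the probability that the coupling or Lemma~\ref{lem:round} fails is at most $T_0(MN^{-2}+3/N)$. For large $C_0$, this is less than $1/3$.\qed

\section{Proofs of the tight bounds}\label{app:consequences}

\subsection{Proof of Theorem~\ref{thm:main}}
The upper bound follows from Theorem~\ref{thm:upper}, since $w\le\sqrt d\le1/\epsilon$.

For the lower bound, apply John's theorem~\cite{ball}. After an affine change of coordinates, $\cX$ lies between the Euclidean balls of radii $1$ and $d$ around $0$. Use Theorem~\ref{thm:lower}(b) with $R=1$, $m=w/20$ and $L=V/d^2$. The clients have oscillation at most $2Ld+Ld^2/2\le V$ on $\cX$.

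Suppose $1\le T<w\log(1/\epsilon)/960$. Then $T\le d/8$, because $\log(1/\epsilon)\le\sqrt d$. Also $3w^2\le d$. With probability at least $2/5$, the error is at least
\[
\frac V{3w^2d^2}\,e^{-240T/w}>\frac V{d^3}\,\epsilon^{1/4}\ge\epsilon V,
\]
where the last step uses $\epsilon\le d^{-4}$. So $T$ rounds do not suffice.\qed

\subsection{Proof of Corollary~\ref{cor:euclid}}
\paragraph{Lower bounds.}
For the first two classes in the column ``Every $M$'', apply Theorem~\ref{thm:lower} with $m=1/(100\epsilon)$ and $m=1/(100\sqrt\epsilon)$, respectively. Both choices lie in $[4,w/20]$. The error exceeds the target whenever $T\le m/12$.

For the same classes in the column ``Fixed $M$'', take $m=w/20$. The prefactors $1/(1.2w)$ and $1/(3w^2)$ are at least $\epsilon^{1/2}/1.2$ and $\epsilon^{2/3}/3$, respectively. This forces $T=\Omega(w\log(1/\epsilon))$.

For the strongly convex class, take $m=\min\{\sqrt\kappa/150,\ w/20\}\ge4$. Apply part (b) with smoothness constant $(150m)^2\mu\le L$. This forces $T\ge(m/12)\log(1/\epsilon)$. All of these thresholds are below $d/8$.

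\paragraph{Upper bounds.}
For Lipschitz clients, the primal--dual method of~\cite{scaman} uses $O(1/\epsilon)$ rounds and $O(1/\epsilon^2)$ subgradients per client in total. This fits in the budget when $\epsilon\ge1/w$. For the smooth classes, accelerated gradient descent~\cite{nesterov} uses $O(1/\sqrt\epsilon)$ and $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds, respectively. Here $\log(\kappa/\epsilon)\le2\log(1/\epsilon)$.

The last column follows from Theorem~\ref{thm:upper} with $V=2GR$ or $V=3LR^2$. In each case, both $w$ and the inverse relative error are polynomial in $1/\epsilon$. The change in relative error is absorbed by enlarging $C_0$.\qed

\section{Limitations and Open Problems}
\paragraph{Many clients.}
The lower bound and the middle results of Corollary~\ref{cor:euclid}, labeled ``Every $M$'', are uniform in $M$. The high-accuracy upper bound loses about $\sqrt M$, and we do not know whether this loss is necessary. Removing it would be an analogue, for general convex clients, of the Lee--Sidford theorem for linear programs~\cite{ls}.

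\paragraph{Convexity and accuracy.}
The algorithm requires convex clients and exact function values. It does not improve the nonconvex stochastic guarantee of~\cite{nbclt}. Tightness is proved for $\epsilon\ge e^{-\sqrt d}$. Between the two regimes in the first two rows of Corollary~\ref{cor:euclid}, our bounds for fixed $M$ differ by at most a factor $O(\log w)$.

\paragraph{Cost of a round.}
Anneal-or-Tilt is designed to determine the round complexity, and we have not tested it. Its local work and message length are polynomial when $K$ is, but the degree is large. The lower bound restricts oracle calls and leaves messages free. It makes no claim about clients that know their functions completely and are limited only in bandwidth.

\end{document}
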